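\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf Robust Low-Rank Approximation of Noise:\\ Three Phases and the Critical Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density power divergence criterion of Roy, Ghosh and Basu estimates the rank of a matrix by charging a fixed penalty for each fitted component. We ask how much such a component can gain on pure noise. For least squares the answer is the Bai--Yin law. For the bounded loss of this criterion, we show that three fits compete: the leading singular vectors of the score matrix, a fit concentrated on one line of the matrix, and a cross that interpolates a whole row and a whole column. We obtain an explicit two-variable formula for the optimal gain. It covers every fixed rank, every aspect ratio and every symmetric error law with a finite moment of some positive order. Its relative error tends to zero with the average amount of downweighting, uniformly in the error law. In an explicit part of the spectral phase, the error is exactly zero once the downweighting is small. The formula also gives the critical penalty for consistent rank selection. For square matrices with gross outliers and a small tuning parameter $\alpha$, the spectral answer fails once the proportion of outliers exceeds about $\alpha/2$.
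\end{abstract}

\noindent{\it Keywords:} Robust Singular Value Decomposition, Model Selection, Localization, Gaussian Comparison.

\section{Introduction}

A penalized rank estimator accepts a new component when it improves the fit by more than the penalty. The smallest usable penalty is therefore the improvement available from noise alone. For least squares, this is the square of the largest singular value of the noise matrix, and its limit is classical. \citet{roy2025} recently replaced least squares by the density power divergence (DPD) of \citet{basu}, and obtained a robust criterion called DICMR. They derive its penalty by holding one set of singular vectors fixed and treating the other as regression coefficients. What the DPD fit gains on noise when both sets are free does not appear to have been determined.

There is a natural guess. A Taylor expansion replaces the noise by its matrix of scores, and the gain by a multiple of the squared norm of that matrix. However, nothing in the DPD objective keeps the fitted entries small. Its loss is also bounded, so an arbitrarily large error in one cell costs almost nothing, and one such cell allows a rank one matrix to reproduce the rest of its row and its column. We show that the guess is exactly right in one range of parameters and wrong in another, and we find what replaces it.

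\subsection{Mathematical Description of the Problem}

We observe an $n\times p$ matrix $X=L_0+(e_{ij})$, where $n\le p$, $n\to\infty$ and $n/p\to c\in(0,1]$. This is the model of \citet{roy2025}, multiplied by $\sqrt p$, with the outliers included in the errors. Candidate ranks are at most a fixed integer $\bar r$.

\begin{assumption}\label{a:noise}
The $e_{ij}$ are i.i.d.\ from a fixed symmetric law, are not almost surely zero, and have a finite absolute moment of some positive order.
\end{assumption}

This assumption is in force throughout. For the normal model density and $\alpha>0$, the DPD objective is
\begin{equation}\label{e:H}
H(L,\sigma)=\frac{(2\pi)^{-\alpha/2}}{\sigma^{\alpha}}\Big[(1+\alpha)^{-1/2}-\frac{1+1/\alpha}{np}\sum_{i,j}e^{-\alpha(X_{ij}-L_{ij})^2/2\sigma^2}\Big].
\end{equation}
Fix $\sigma$ for now; it is estimated in Section~\ref{s:selection}. Put $Z_{ij}=\sqrt\alpha\,e_{ij}/\sigma$ and
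\[
\rho(z)=1-e^{-z^2/2},\qquad \psi=\rho',\qquad \Delta(z,t)=\rho(z)-\rho(z-t).
\]
When $L_0=0$, the decrease in \eqref{e:H} from rank $0$ to rank $r$ is proportional to the \emph{gain}
\begin{equation}\label{e:G}
G_r=\sup_{\rank L\le r}\cG(L),\qquad \cG(L)=\sum_{i,j}\Delta(Z_{ij},L_{ij}).
\end{equation}
Our problem is to find $G_r$. With $Z$ a copy of $Z_{11}$, define
\[
\mu=\E\rho(Z),\qquad \tau^2=\E\psi(Z)^2,\qquad \beta=\E\psi'(Z),\qquad \kappa=\tau^2/\beta .
\]
The DPD gives an observation the weight $1-\rho(Z)$, so $\mu$ is the average amount of downweighting. If a proportion $1-\epsilon$ of the errors is $N(0,\sigma^2)$, then $\mu\le\alpha/2+\epsilon$, whatever the other errors are. Our upper bounds concern small $\mu$.

\subsection{Organization of the paper}

Section~\ref{s:lit} reviews related work. Section~\ref{s:formula} describes the competing fits and the formula they lead to. Section~\ref{s:theory} states that nothing does better, and draws the consequences for rank selection. Section~\ref{s:example} treats contaminated normal errors. All proofs are in the Appendix.

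\section{Existing Literature}\label{s:lit}

\subsection{Penalization Methods}

\citet{baing} obtain consistency with penalties of larger order than $n+p$. Penalties of order $n+p$, and conditions on their constants, are studied by \citet{bunea}, \citet{bcf} and \citet{chak}. These sharp results concern criteria that are functions of singular values. For other losses, the results known to us involve a logarithmic factor or an unspecified constant \citep{shechen,chenli}. The theory of \citet{roy2025} compares ranks zero and one.

\subsection{Universality Approaches}

The closest asymptotic results are those of \citet{guionnet} and \citet{grant}. The latter find the maximum of a general pseudo-likelihood over symmetric rank one matrices, and show that it depends on the loss and the noise only through four score and curvature parameters. They require the coordinates of the factor to lie in a fixed compact set, so that all fitted entries are $O(n^{-1/2})$. We remove the restriction on the entries. The answer then depends on more than these parameters.

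\subsection{Other Approaches}

The cross is the matrix used by \citet{tanner}, following work on matrix rigidity, to show that robust PCA can fail to have a solution. Variational formulas with a localized and a delocalized part occur in large deviations of extreme eigenvalues \citep{cook}. \citet{cww} showed that few observations can be influential in regression with a bounded loss, and Lemma~\ref{l:layers} is a version of that fact. Lemma~\ref{l:chevet} extends Chevet's inequality to several singular vectors, using the idea of \citet{panchenko} that a small perturbation makes overlap matrices symmetric. \citet{bosch} applies the same idea to min--max problems.

\section{A Variational Formula for the Gain}\label{s:formula}

Suppose that $\beta>0$, and let $\Psi=(\psi(Z_{ij}))$ be the score matrix. If $L$ has small entries, then $\cG(L)\approx\langle\Psi,L\rangle-\beta\|L\|_F^2/2$. The best such $L$ is the truncated singular value decomposition of $\Psi/\beta$. We call it the \emph{spectral} fit.

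Next, partition $(Z_{ij})$ into blocks $\mathbf Z_{ab}$, with $\mathbf Z_{11}$ of size $r\times r$. The \emph{cross} is the rank $r$ matrix
\begin{equation}\label{e:cross}
\begin{bmatrix} tI_r&\mathbf Z_{12}\\ \mathbf Z_{21}&t^{-1}\mathbf Z_{21}\mathbf Z_{12}\end{bmatrix},\qquad t\to\infty .
\end{equation}
Apart from their intersection, it interpolates $r$ rows and $r$ columns.

Between these extremes, a \emph{line} fit follows one row or column in part, and behaves spectrally elsewhere. To describe it, define for $x,y\in[0,1]$
\begin{gather}
m(z,x)=\sup_{w\in\R}\big\{\Delta(z,\sqrt x\,w)-\tfrac12(1-x)w^2\big\},\qquad M(x)=\E\,m(Z,x),\notag\\
\gamma(x,y)=\frac\kappa2\Big(\sqrt{p(1-x)}+\sqrt{n(1-y)}\Big)^2+pM(x)+nM(y),\qquad \Gamma=\max_{[0,1]^2}\gamma .\label{e:Gamma}
\end{gather}
The variables $x$ and $y$ measure concentration on a row and on a column. We have $M(0)=0$ and $M(1)=\mu$. Table~\ref{t:fits} summarizes the three fits.

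\begin{table}[htbp]
\centering
\caption{The competing fits to a noise matrix.}\label{t:fits}
\begin{tabular}{lll}
\toprule
\textbf{Fit}&\textbf{Value in \eqref{e:Gamma}}&\textbf{Depends on the errors through}\\
\midrule
Spectral&$\gamma(0,0)=\kappa(\sqrt n+\sqrt p)^2/2$&$\kappa$\\
Line&$\gamma(x,0)$ or $\gamma(0,y)$&$\kappa$ and the function $M$\\
Cross&$\gamma(1,1)=(n+p)\mu$&$\mu$\\
\bottomrule
\end{tabular}
\end{table}

The next two propositions do not require $\mu$ to be small. We write $\|L\|_\infty=\max|L_{ij}|$.

\begin{proposition}\label{p:phases}
The maximum in \eqref{e:Gamma} is attained at $(1,1)$ or at a point with $xy=0$. If $\mu\le\frac\kappa2(1+\sqrt{n/p})$, then $\Gamma=\gamma(0,0)$. If $\mu\ge\kappa$, then $\Gamma=\gamma(1,1)$. In particular, $\Gamma=2n\max\{\kappa,\mu\}$ when $n=p$.
\end{proposition}

\begin{proposition}\label{p:lower}
Fix $r\ge1$.
\begin{enumerate}
\item[(a)] If $n^{-1/3}\le\eta_n\to0$, the supremum in \eqref{e:G} restricted to $\|L\|_\infty\le\eta_n$ equals $r\gamma(0,0)+o_P(n)$.
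\item[(b)] Without this restriction, $G_r\ge r\max\{\gamma(1,1),\beta\Gamma\}-o_P(n)$.
\end{enumerate}
\end{proposition}

\section{Theoretical Studies}\label{s:theory}

\subsection{The Gain on Pure Noise}

A low-rank matrix may concentrate on many rows and columns, at widely different scales, and its components may interact. Our main theorem says that none of this improves on Table~\ref{t:fits}, to first order in $\mu$.

\begin{theorem}\label{t:main}
For every $\eta>0$ there is $\mu_0=\mu_0(\bar r,c,\eta)>0$ such that, for every error law with $\mu\le\mu_0$ and every $1\le r\le\bar r$,
\[
\Prob\big((1-\eta)\,r\Gamma\le G_r\le(1+\eta)\,r\Gamma\big)\to1 .
\]
\end{theorem}

The threshold $\mu_0$ does not depend on the size or the distribution of the outliers. In the spectral region of Proposition~\ref{p:phases}, the error $\eta$ can be removed altogether. This gives an exact Bai--Yin law for the unconstrained robust fit.

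\begin{theorem}\label{t:exact}
For every $\delta\in(0,1)$ there is $\mu_0=\mu_0(\bar r,c,\delta)>0$ such that, if $\mu\le\mu_0$ and $\mu\le(1-\delta)\frac\kappa2(1+\sqrt c)$, then for every $1\le r\le\bar r$,
\[
\frac{G_r}{(\sqrt n+\sqrt p)^2}\xrightarrow{P}\frac r2\,\frac{\E\psi(Z)^2}{\E\psi'(Z)} .
\]
\end{theorem}

The proofs first remove $o(n)$ rows and columns, after which all fitted entries are small. A Gaussian comparison then splits the problem into one robust regression for each row and each column, with an unknown design. The central step, Lemma~\ref{l:reg}, bounds the gain of such a regression uniformly over all designs. It shows that, to first order, the best design puts each direction on a single observation.

\subsection{Selection Consistency}\label{s:selection}

We now estimate the scale and allow a signal. Let $Q(t,\sigma)$ be the expectation of \eqref{e:H} when every entry of $L-L_0$ equals $t$.

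\begin{assumption}\label{a:scale}
The error law has no atoms, $Q$ has a unique minimizer $(0,\sigma_\alpha)$, and $\partial_\sigma^2Q(0,\sigma_\alpha)>0$.
\end{assumption}

\begin{assumption}\label{a:signal}
The matrix $L_0$ is deterministic, of fixed rank $r_0\le\bar r$. If $r_0\ge1$, then in its singular value decomposition $U_0\Lambda_0V_0\T$ the rows of $U_0$ and $V_0$ have norm at most $C_0/\sqrt n$, and $\sqrt n\,\|\Lambda_0^{-1}\|\to0$.
\end{assumption}

Assumption~\ref{a:scale} holds for normal errors, with $\sigma_\alpha$ their standard deviation. In this subsection, $\mu$, $\kappa$ and $\Gamma$ are computed at $\sigma=\sigma_\alpha$. Let $H^{(r)}$ be the infimum of \eqref{e:H} over $\sigma>0$ and $\rank L\le r$, and let $\hat\sigma_r$ minimize the corresponding profile in $\sigma$. Put $w_\alpha=(1+1/\alpha)(2\pi)^{-\alpha/2}$. For a penalty $0\le\cP=O(n)$, let $\hat r$ minimize
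\begin{equation}\label{e:crit}
H^{(r)}+\frac{r\,w_\alpha}{np}\,\hat\sigma_r^{-\alpha}\,\cP,\qquad 0\le r\le\bar r .
\end{equation}

\begin{theorem}\label{t:select}
Let Assumptions \ref{a:noise}--\ref{a:signal} hold. For every $\eta>0$ there is $\mu_0=\mu_0(\bar r,c,C_0,\eta)>0$ such that the following hold when $\mu\le\mu_0$.
\begin{enumerate}
\item[(a)] If $\cP\ge(1+\eta)\Gamma$, then $\Prob(\hat r=r_0)\to1$.
\item[(b)] If $\cP\le(1-\eta)\Gamma$ and $L_0=0$, then $\Prob(\hat r=\bar r)\to1$.
\end{enumerate}
If $L_0=0$ and the conditions of Theorem~\ref{t:exact} hold, then (a) and (b) hold for every $\eta>0$.
\end{theorem}

Thus $\Gamma$ is the critical penalty. DICMR is \eqref{e:crit} with a penalty that equals $(n+p)\kappa/\{2(1+\alpha)\}$ for normal errors. This is less than $\gamma(0,0)/(1+\sqrt{n/p})$, so part (b) applies for small $\alpha$. Hence Theorem~2 of \citet{roy2025}, which bounds the probability of selecting rank zero below by $1/2$, does not hold when the objective is minimized globally. We make no claim about the local solutions returned by their alternating algorithm.

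\section{An Application to Contaminated Normal Errors}\label{s:example}

Take $\sigma=1$ as known. For standard normal errors,
\[
\mu=1-(1+\alpha)^{-1/2},\qquad \kappa=\alpha\Big(\frac{1+\alpha}{1+2\alpha}\Big)^{3/2}.
\]
Since $2\mu/\kappa\to1$ as $\alpha\to0$, Theorem~\ref{t:exact} applies at each aspect ratio for all small $\alpha$. On the other hand, $2\mu/\kappa>1.13$ at $\alpha=1/2$. Proposition~\ref{p:lower} then shows that the cross beats every fit with vanishing entries once $p\ge250n$, even without outliers.

Now replace each $Z_{ij}$, with probability $\epsilon$, by $\pm z_0$ with a random sign. Let $\alpha\to0$ with $\epsilon/\alpha$ bounded, and let $z_0\to\infty$. Then $\kappa\sim\alpha$ and $\mu\sim\alpha/2+\epsilon$. Since $m(z_0,x)\to0$ for $x<1$, we have $M(x)=\alpha x/2+o(\alpha)$ uniformly on compact subsets of $[0,1)$. For $x$ near $1$, both $\gamma(x,0)$ and $\gamma(0,x)$ are at most $\gamma(1,1)+\alpha p\{O(\sqrt{1-x})+o(1)\}$. Proposition~\ref{p:phases} gives
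\[
\Gamma\sim\frac\alpha2(n+p)+\max\big\{\alpha\sqrt{np},\ \epsilon(n+p)\big\}.
\]
The transition is at $\epsilon=\alpha\sqrt{np}/(n+p)$. Beyond it, the gain grows with the proportion of gross outliers, although these have score zero in the limit.

The line phase occurs for moderate outliers. Take $z_0=1$, $\epsilon=\alpha\to0$ and $p=100n$. The choice $w=\sqrt x\,z$ gives $M(x)\ge\mu-(1-x)\E Z^2/2$. In units of $\alpha p$, the limits satisfy $\gamma(0,0)<0.83$, $\gamma(1,1)<0.903$ and $\gamma(0.96,0)>0.914$.

\section{Conclusion}

The robust gain on noise is governed by the spectrum of the score matrix in only one of three phases. Formula \eqref{e:Gamma} covers all three and gives the critical penalty for DPD rank selection. Our value of $\mu_0$ is not explicit, and outside the region of Theorem~\ref{t:exact} the formula is proved only to first order in $\mu$. The exact limit at a large fixed $\alpha$ remains open, as does the behaviour of local algorithms in the line and cross phases.

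\appendix
\section{Appendix: Proofs of the Results}

Throughout, $r\le2\bar r$. Constants $C$ depend only on $\bar r$, $c$ and their subscripts. Constants $K$ and terms $o(\cdot)$ may depend on all fixed quantities, including the error law. We write ``w.h.p.'' for ``with probability tending to one''.

We use that $|\rho''|\le1$, that $\rho(t)\asymp\min(1,t^2)$, and that $\rho(t)$ is an increasing, concave and hence subadditive function of $t^2$. In particular, $|\Delta(z,t)|\le\min(1,|t|)$ and $\Delta(z,t)\ge\psi(z)t-t^2/2$. Also $\psi^2\le2\rho$. For a standard normal variable $u$ we have $\rho(t)=\E(1-\cos ut)$, and so
\[
\zeta(z,t):=\Delta(z,t)+\rho(t)=\E\big[(1-\cos uz)(1-\cos ut)+\sin uz\sin ut\big].
\]
Since $\E(1-\cos ut)^2=3\rho(t)^2-2\rho(t)^3+\rho(t)^4/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:zeta}
|\zeta(z,t)|\le2\sqrt{\rho(z)\rho(t)},\qquad 0\le\tfrac12\{\zeta(z,t)+\zeta(-z,t)\}\le3\rho(z)\rho(t).
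\end{equation}
Therefore $\E\Delta(Z,t)\le-(1-3\mu)\rho(t)$ and $1-3\mu\le\beta\le1$.

By the Bai--Yin and Marchenko--Pastur laws \citep{bs}, the $r$ largest singular values of $\Psi$ are $\tau(\sqrt n+\sqrt p)+o_P(\sqrt n)$, and the matrix $(\psi'(Z_{ij})-\beta)$ has norm at most $C\sqrt n$ w.h.p. If $\rank L\le r$, the matrix $(L_{ij}^2)$ has rank at most $r^2$ and Frobenius norm at most $\|L\|_\infty\|L\|_F$. Taylor's formula thus shows that w.h.p., for all such $L$,
\begin{equation}\label{e:taylor}
\big|\cG(L)-\langle\Psi,L\rangle+\tfrac\beta2\|L\|_F^2\big|\le C\|L\|_\infty(n+\|L\|_F^2).
\end{equation}

\subsection{Proofs of Propositions \ref{p:phases} and \ref{p:lower}}

As in \citet{geman}, we use the convex function $\varphi_z(t)=\Delta(z,t)+t^2/2$ and its convex conjugate $\varphi_z^*$. We have $\varphi_z^*\ge0$, $\varphi_z^*(\psi(z))=0$, and
\begin{equation}\label{e:dual}
m(z,x)=\sup_w\{\varphi_z(\sqrt x\,w)-w^2/2\}=\sup_\chi\{x\chi^2/2-\varphi_z^*(\chi)\}.
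\end{equation}
Thus $m(z,\cdot)$ is convex and lower semicontinuous on $[0,1]$, hence continuous, and $x\psi(z)^2/2\le m(z,x)\le x\rho(z)$. It follows that $M$ is convex and continuous, with $\tau^2x/2\le M(x)\le\mu x$.

\begin{proof}[Proof of Proposition \ref{p:phases}]
The first term of $\gamma$ is linear along each ray from $(1,1)$. So $\gamma$ is convex along such rays, which proves the first claim. By Cauchy--Schwarz, the square in \eqref{e:Gamma} is at most $(\sqrt p+\sqrt n)\{\sqrt p(1-x)+\sqrt n(1-y)\}$. Since $n\le p$,
\begin{equation}\label{e:chord}
\gamma(x,y)-\gamma(0,0)\le(px+ny)\big\{\mu-\tfrac\kappa2(1+\sqrt{n/p})\big\}.
\end{equation}
This proves the second claim. The square is also at most $2p(1-x)+2n(1-y)$, which proves the third.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
The upper bound in (a) follows from \eqref{e:taylor}. For every $\varepsilon>0$, the $r$ leading left and right singular vectors of $\Psi$ have entries at most $n^{-1/2+\varepsilon}$ in absolute value w.h.p.\ \citep{bloem}. The spectral fit is therefore admissible, and it attains the bound.

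The matrices \eqref{e:cross} and the law of large numbers give $G_r\ge r\gamma(1,1)-o_P(n)$. Now fix $x$ and $\varepsilon>0$. By \eqref{e:dual}, there is a bounded odd measurable function $\chi$ with
\[
\E\{x\chi(Z)^2/2-\varphi_Z^*(\chi(Z))\}\ge M(x)-\varepsilon .
\]
Let $Y_1$ be the $r\times p$ matrix $(\chi(Z_{ij}))_{i\le r}$, let $Y_2$ consist of the other rows of $\Psi$, and stack them to form $Y$. Fenchel's inequality gives
\[
\cG(L)\ge\langle Y,L\rangle-\tfrac12\|L\|_F^2-\sum_{i\le r,\,j}\varphi^*_{Z_{ij}}(\chi(Z_{ij})).
\]
Put $\ell=\E\chi(Z)^2/\tau^2$. We claim that the $r$ largest eigenvalues of $Y\T Y$ are at least $\lambda_*-o_P(n)$, where
\[
\lambda_*=\tau^2\max_{0\le x'\le1}\big\{(\sqrt{p(1-x')}+\sqrt n)^2+p\ell x'\big\}.
\]
This is the transition of \citet{bbp}. If $\ell\le1+\sqrt c$, the maximum is asymptotically at $x'=0$, and the claim follows by interlacing. Otherwise $\lambda_*=\tau^2\{p\ell+n\ell/(\ell-1)\}$ for large $n$. For $\lambda/p$ fixed above the spectral edge, independence of $Y_1$ and $Y_2$ and a variance computation give
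\[
Y_1(\lambda-Y_2\T Y_2)^{-1}Y_1\T=\ell\tau^2\tr(\lambda-Y_2\T Y_2)^{-1}\,I_r+o_P(1).
\]
By the Marchenko--Pastur law, the scalar on the right has a strictly decreasing limit, which equals $1$ at $\lambda_*$. Below $\lambda_*$ it exceeds $1$, and then the Schur complement formula shows that $Y\T Y$ has $r$ eigenvalues above $\lambda$. This proves the claim.

Take $L$ to be the rank $r$ truncation of $Y$, and take $x'=x$. Since $\tau^2=\beta\kappa$ and $\varepsilon$ is arbitrary, $G_r\ge r\beta\gamma(x,0)-o_P(n)$. The argument did not use $n\le p$, so it also applies to $\gamma(0,y)$. As $\gamma/p$ converges uniformly, Proposition~\ref{p:phases} completes the proof.
\end{proof}

\subsection{Two Lemmas on Low-Rank Matrices}

From now on, $\mu\le1/12$. Write $\cR(L)=\sum_{i,j}\rho(L_{ij})$. A subscript $\cI\times\cJ$ on $\cG$ or $\cR$ restricts the sum to that block.

By Assumption~\ref{a:noise}, there is an integer $K_0\ge2$ such that the event $\mathcal T=\{\max|Z_{ij}|\le n^{K_0}\}$ fails with probability $O(n^{-3})$. Consider the grid $n^{-3}\mathbb Z\cap[-2n^{K_0},2n^{K_0}]$. Call two real numbers \emph{equivalent} if they compare in the same way with every grid point. On $\mathcal T$, replacing $t$ by an equivalent number changes $\rho(t)$ and $\rho(Z_{ij}-t)$ by at most $n^{-3}$.

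We count equivalence classes by the theorem of \citet{warren}: $N$ polynomials of degree at most $d$ in $k\le N$ variables have at most $(8edN/k)^k$ sign patterns in $\{-,0,+\}^N$. In particular, the $a\times b$ matrices of rank at most $r$, with $a,b\le p$, fall into at most $n^{K(a+b)}$ classes under entrywise equivalence.

\begin{lemma}\label{l:crude}
W.h.p., for all index sets $\cI,\cJ$ and all $L$ of rank at most $r$,
\[
\cG_{\cI\times\cJ}(L)\le-\tfrac12\cR_{\cI\times\cJ}(L)+K(|\cI|+|\cJ|)\log n .
\]
\end{lemma}
\begin{proof}
The variable $\Delta(Z,t)+\rho(t)/2$ has mean at most $-\rho(t)/4$ and range at most $C\sqrt{\rho(t)}$. By Hoeffding's lemma, its moment generating function is at most $1$ at some absolute constant $\lambda>0$. Apply Markov's inequality to one matrix in each class, and sum over the classes and over $\cI,\cJ$.
\end{proof}

\begin{lemma}\label{l:layers}
(a) If $\rank L\le r$ and $q\in\mathbb N$, there are sets $\cI,\cJ$ of size at most $rq$ such that $\rho(L_{ij})\le r^4\cR(L)/q^2$ whenever $i\notin\cI$ and $j\notin\cJ$.

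(b) For any finite family $a_k\in\R^r$ and any $d\ge1$,
\[
\sum_k\sup\Big\{\rho(a_k\T w):\ \sum_l\rho(a_l\T w)\le d\Big\}\le Cd .
\]
\end{lemma}
\begin{proof}
From a family $(a_k)$, remove a basis of its span having maximal volume, as in \citet{ak}. Repeat this to obtain $q$ disjoint layers. By Cramer's rule, for every remaining $k$ and every $w$, each layer contains an $l$ with $|a_k\T w|\le r|a_l\T w|$, unless $a_k=0$.

For (a), apply this to the rows of each factor in $L=UV\T$. For a remaining nonzero entry $L_{ij}$, each of the $q^2$ products of layers contains an entry of size at least $|L_{ij}|/r^2$. Now use $\rho(\lambda t)\le\lambda^2\rho(t)$ for $\lambda\ge1$.

For (b), take $q=\lceil2r^2d\rceil$. The layers contribute at most $rq$. Every remaining $k$ has $\rho(a_k\T w)\le1/2$, so the remaining $(a_k\T w)^2$ sum to at most $Cd$. Each of them is therefore at most $Cd$ times the leverage of $a_k$ among the remaining vectors. These leverages sum to at most $r$.
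\end{proof}

\subsection{A Regression Problem with an Arbitrary Design}

Let $A$ be a matrix with any finite number of rows $a_k\in\R^r$. Let $Z_k$ be independent copies of $Z$, and let $g\sim N(0,I_r)$ be independent of them. For a symmetric matrix $\Theta\succeq\theta I$ with $\theta>0$, define
\begin{align*}
f_{A,\Theta}&=\sup_{v\in\R^r}\Big\{\sum_k\Delta(Z_k,a_k\T v)+\tau g\T v-\tfrac\beta2v\T\Theta v\Big\},\qquad F(A,\Theta)=\E f_{A,\Theta},\\
f_A^*&=\sup_{v\in\R^r}\sum_k\big\{\Delta(Z_k,a_k\T v)+\tfrac12\rho(a_k\T v)\big\}.
\end{align*}
Note that $0\le f_{A,\Theta}\le f_A^*+\kappa|g|^2/(2\theta)$.

\begin{lemma}\label{l:reg}
(a) We have $\E f_A^*\le C\mu$ and $\Prob(f_A^*>t)\le Ce^{-t/C}$.

(b) Let $P=(\Theta+A\T A)^{-1}$, let $x_1,\dots,x_r$ be the eigenvalues of $A\T AP$, and let $x=\sum_sx_s$. Then
\[
F(A,\Theta)\le\frac\kappa2\tr P+\sum_{s=1}^rM(x_s)+C_\theta\,\mu^{19/18}x .
\]
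\end{lemma}

\begin{proof}
In the proof of (b), constants may depend on $\theta$.

\emph{Step 1: normalization.} Substitute $v=P^{1/2}Ow$ for a suitable orthogonal $O$, and rename the transformed matrices. Then $A\T A=\diag(x_s)$ and $\Theta=\diag(1-x_s)$. The linear term becomes $\tilde g\T w$, where
\[
\E|\tilde g|^2=\tau^2\tr P,\qquad |\tilde g\T w|\le\tau|g|(w\T\Theta w/\theta)^{1/2}.
\]
For (a), we reduce $r$ to the rank of $A$ and take $A\T A=I$, $\Theta=0$ and $\tilde g=0$. In both cases put
\[
\cD(w)=\sum_k\rho(a_k\T w)+\tfrac12w\T\Theta w,\qquad \omega=(\cD+\cD^{3/2})^{1/2},\qquad b_k^2=\sup_{w\ne0}\frac{\rho(a_k\T w)}{\omega(w)^2}.
\]
Subadditivity gives $\rho(|w|)\le\cD(w)\le|w|^2/2$. Clearly $b_k\le1$, and letting $w\to0$ gives $b_k\ge|a_k|$. Moreover $\sum b_k^2\le C$. Indeed, on $\{\cD\le1/2\}$ the ratio is at most $C|a_k|^2$. By Lemma~\ref{l:layers}(b), the shell $\{2^{i-1}<\cD\le2^i\}$ contributes at most $C2^{-i/2}$ to the sum, for each $i\ge0$.

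\emph{Step 2: truncation.} Let $N_k=b_k\sqrt{\rho(Z_k)}$, so that $\sum\E N_k^2\le C\mu$. For $\varepsilon\in[\sqrt\mu,1]$, call $k$ \emph{large} if $N_k>\varepsilon$. Let $Z_k'$ and $N_k'$ be zero if $k$ is large, and equal to $Z_k$ and $N_k$ otherwise. Define
\begin{align*}
\xi(w)&=\tilde g\T w+\sum_k\{\zeta(Z_k',a_k\T w)-\E\zeta(Z_k',a_k\T w)\},\\
S&=\sqrt\mu+\Big(\sum_kN_k'^2\Big)^{1/2}+\sup_{w\ne0}\frac{|\xi(w)|}{\omega(w)}.
\end{align*}
We use the following maximal inequality \citep[Sections 4 and 7]{pollard}. For independent processes of pseudodimension at most $V$ with envelopes $F_k$, the supremum of the absolute centered sum has $L^q$ norm at most $C_V\sqrt q\,\|(\sum F_k^2)^{1/2}\|_{L^q}$. The family $(z,a)\mapsto\lambda\zeta(z,a\T w)$, indexed by $(\lambda,w)$, is definable in the real exponential field. Its pseudodimension is therefore bounded in terms of $r$ \citep{wilkie,lask}. By \eqref{e:zeta}, we may take the envelopes $2N_k'$ for the summands of $\xi/\omega$. This gives
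\begin{equation}\label{e:S}
\E S^2\le C\mu,\qquad \E S^4\le C\varepsilon^2\mu,\qquad\text{and hence}\qquad \E S^3\le C\varepsilon\mu .
\end{equation}

\emph{Step 3: proof of (a).} Take $\varepsilon=1$, so that no index is large. By \eqref{e:zeta}, $f_A^*\le\sup(\xi-\cD/4)\le C(S^2+S^4)$, which bounds the mean. If $f_A^*>t\ge1$, then $\sup_{\cD\le d}\xi>d/8$ for some $d\in\{t,2t,4t,\dots\}$. By Lemma~\ref{l:layers}(b), on $\{\cD\le d\}$ there are deterministic envelopes with $\sum F_k^2\le Cd$. The event thus has probability at most $Ce^{-d/C}$, and we sum over $d$.

\emph{Step 4: separating the large indices.} Take $\varepsilon=\mu^{1/6}$, and let $\nu$ be the number of large indices. By \eqref{e:zeta}, the function maximized in $f=f_{A,\Theta}$ is at most
\begin{equation}\label{e:major}
\sum_{k\text{ large}}\zeta(Z_k,a_k\T w)+\xi(w)-(1-3\mu)\cD(w).
\end{equation}
Only points where \eqref{e:major} is nonnegative matter. Put
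\[
W=\nabla\xi(0)=\tilde g+\sum_ka_k\psi(Z_k'),\qquad Y_k(z)=\sup_w\{\zeta(z,a_k\T w)-\cD(w)\}\ge0 .
\]

Suppose that $\nu=0$ and that $S$ is below a small constant. The relevant points have $\cD\le CS^2$, and hence $|w|\le CS$. Since $|\partial_t^2\zeta(z,t)|\le C\sqrt{\rho(z)}$, the Hessian of $\xi$ has norm at most $C\sum|a_k|N_k'+C\sqrt\mu\le CS$. Also $\cD(w)\ge|w|^2/2-|w|^4/8$. So $f\le|W|^2/2+CS^3$. If $\nu=0$ and $S$ is larger, then $f\le C(S^2+S^4)\le CS^4$.

If $k$ is the only large index, the relevant points have $\cD\le C(1+S^4)$, so that $f\le Y_k(Z_k)+C(S+S^4)$. If $\nu\ge2$, then $f\le2\nu+C(S+S^4)$. In every case,
\[
f\le\tfrac12|W|^2+\sum_{k\text{ large}}Y_k(Z_k)+C\{S^3+S^4+S\nu+\nu(\nu-1)\}.
\]
We have $\E\nu\le C\mu/\varepsilon^2$ and $\E\nu(\nu-1)\le(\E\nu)^2$. Given that $k$ is large, $Z_k'=0$ and the other variables keep their law. The maximal inequality therefore gives $\E(S\mid k\text{ large})\le C\sqrt\mu$, so that $\E S\nu\le C\mu^{3/2}/\varepsilon^2$. With \eqref{e:S}, we obtain
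\begin{equation}\label{e:split}
F\le\frac{\tau^2}2\tr P+\sum_k\E\Big[\tfrac12|a_k|^2\psi(Z_k)^2\,1_{\{N_k\le\varepsilon\}}+Y_k(Z_k)\,1_{\{N_k>\varepsilon\}}\Big]+C\mu^{7/6}.
\end{equation}

\emph{Step 5: one observation for each direction is optimal.} Put $o_{ks}=a_{ks}/\sqrt{x_s}$, with $o_{ks}=0$ if $x_s=0$. The nonzero columns of $(o_{ks})$ are orthonormal, so $\sum_so_{ks}^2\le1$ and $\sum_ko_{ks}^2\le1$. We claim that
\begin{equation}\label{e:onerow}
Y_k(z)\le\sum_so_{ks}^2\,m(z,x_s).
\end{equation}
Fix $w$. Let $T$ be a random variable equal to $\sqrt{x_s}\,w_s/o_{ks}$ with probability $o_{ks}^2$, and to $0$ with the remaining probability. Then $\E T=a_k\T w$ and $\E T^2\le|Aw|^2$. Hence $\operatorname{Var}T\le\sum_{l\ne k}(a_l\T w)^2$. Concavity and subadditivity in the squared argument give
\[
\E\rho(z-T)\le\rho(z-a_k\T w)+\sum_{l\ne k}\rho(a_l\T w).
\]
Therefore $\zeta(z,a_k\T w)-\cD(w)\le\E\Delta(z,T)-\frac12\sum_s(1-x_s)w_s^2$. Using the point $w_s/o_{ks}$ in the definition of $m(z,x_s)$ proves \eqref{e:onerow}.

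The right side of \eqref{e:onerow} also bounds $|a_k|^2\psi(z)^2/2$. The sum in \eqref{e:split} is thus at most $\sum_sM(x_s)$. This proves (b) when $x\ge\min(\mu^{1/9},1/4)$.

\emph{Step 6: small $x$.} Let $x<\min(\mu^{1/9},1/4)$. The function $\phi(w)$ being maximized has Hessian at most $-(\beta-2x)I$. With $w_0=\tilde g/\beta$ and $t_k=a_k\T w_0$, it follows that
\[
f\le\phi(w_0)+\frac{|\nabla\phi(w_0)|^2}{2(\beta-2x)},\qquad \phi(w_0)=\frac{|\tilde g|^2}{2\beta}+\sum_k\{\Delta(Z_k,t_k)+\tfrac\beta2t_k^2\}.
\]
By symmetry, $|\E\Delta(Z,t)+\beta t^2/2|\le Ct^4$. So $\E\phi(w_0)\le\frac\kappa2\tr P+C\mu^2x^2$. The gradient $\nabla\phi(w_0)=\sum a_k\{\psi(Z_k-t_k)+\beta t_k\}$ is within $2x|w_0|$ of $\sum a_k\psi(Z_k)$, so its $L^2$ norm is at most $\tau\sqrt x+C\tau x$. Thus $F\le\frac\kappa2(\tr P+x)+C\mu x^{3/2}$. Finally, $\kappa x_s/2\le M(x_s)+C\mu^2x_s$ and $\sqrt x\le\mu^{1/18}$.
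\end{proof}

Let $\mathcal A$ be the set of $n\times r$ matrices with at most $rn^{0.9}$ nonzero rows, and let $\mathcal S_\theta=\{\Theta:\theta I\preceq\Theta\preceq(1-\theta)I\}$. A superscript $j$ on $f$ means that it is computed from the $j$th column of $(Z_{ij})$ and an independent copy $g_j$ of $g$.

\begin{lemma}\label{l:ulln}
For fixed $\theta\in(0,1/2)$,
\[
\E\sup_{A\in\mathcal A,\,\Theta\in\mathcal S_\theta}\Big|\sum_{j=1}^pf^{j}_{A,\Theta}-pF(A,\Theta)\Big|=o(n).
\]
The same holds for $f_A^*$, and with rows and columns interchanged.
\end{lemma}
\begin{proof}
Fix the support of $A$. Consider the hyperplanes $\{a_k\T v=t\}$ and $\{v_s=t\}$ in $\R^r$, where $t$ runs over the grid. The sign vectors realized by an affine arrangement are determined by the signs of the minors of its augmented coefficient matrix \citep[Chapter 3]{om}. These minors are at most $n^K$ polynomials in $A$, of bounded degree. Warren's theorem therefore divides $\mathcal A$ into at most $\exp(Kn^{0.9}\log n)$ classes with the following property. If $A$ and $A'$ are in the same class, then for each $v$ there is a $v'$ such that $(Av,v)$ and $(A'v',v')$ are entrywise equivalent.

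On $\mathcal T\cap\{\max|g_j|\le n\}$, the supremum defining $f^j_{A,\Theta}$ can be restricted to $|v|\le Kn$. On this event, moving $A$ within its class and $\Theta$ by $n^{-4}$ changes $f^j_{A,\Theta}$ and $f_A^{*j}$ by $O(n^{-2})$. Both are always at most $Kn+K|g_j|^2$, so the complementary event contributes $o(1)$ to the expectation of each sum. It remains to treat $\exp(Kn^{0.9}\log n)$ fixed pairs $(A,\Theta)$. By Lemma~\ref{l:reg}(a) and Bernstein's inequality, their largest deviation has mean at most $Kn^{0.95}\sqrt{\log n}$.
\end{proof}

\subsection{A Gaussian Comparison}

\begin{lemma}\label{l:chevet}
Let $\mathcal U\subset\R^{n'\times r}$ and $\mathcal V\subset\R^{p'\times r}$ be nonempty sets of matrices with orthonormal columns, where $n',p'\le Cn$. Let $\Lambda$ be diagonal with $\|\Lambda\|\le C\sqrt n$. For standard Gaussian matrices $\mathbf G,\mathbf g,\mathbf h$ of the appropriate sizes,
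\[
\E\sup_{\mathcal U\times\mathcal V}\langle\mathbf G,U\Lambda V\T\rangle\le\E\sup_{\mathcal V}\langle\mathbf g,V\Lambda\rangle+\E\sup_{\mathcal U}\langle\mathbf h,U\Lambda\rangle+o(n),
\]
uniformly in $\mathcal U$, $\mathcal V$ and $\Lambda$.
\end{lemma}
\begin{proof}
At a cost of $C\varepsilon n$, replace both sets by $\varepsilon$-nets of size at most $e^{C_\varepsilon n}$. Let $\Phi_1(U),\dots,\Phi_d(U)$, with $d=r+r^2$, list the columns $u_s$ of $U$ and the tensors $u_s\otimes u_t$. These are orthonormal vectors in $\R^{n'}\oplus\R^{n'\times n'}$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_d$ in this space, and put $W_{kl}(U)=n^{-1/2}\xi_k\T\Phi_l(U)$. For fixed $b\ge1$, consider the Gibbs measure on $\mathcal U\times\mathcal V$ with exponent
\[
b\sqrt t\,\langle\mathbf G,U\Lambda V\T\rangle+b\sqrt{1-t}\,\{\langle\mathbf g,V\Lambda\rangle+\langle\mathbf h,U\Lambda\rangle\}+n\sum_{k,l}\Omega_{kl}W_{kl}(U),
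\]
where $t\in[0,1]$ and $\Omega$ lies in the cube $\|\Omega-I\|_\infty\le1/(2d)$. Let $\mathcal Z$ be its partition function. At $t=1$ and $t=0$, $b^{-1}\E\log\mathcal Z$ is within $C_\varepsilon n/b$ of the two sides of the desired inequality.

Let $(U^i,V^i)$ be independent samples from the Gibbs measure, and let $\mathbf E$ average over these samples and all Gaussian variables. Put $R=(U^1)\T U^2$ and $R'=(V^1)\T V^2$. Gaussian integration by parts gives
\[
\frac d{dt}\,\frac1b\E\log\mathcal Z=-\frac b2\,\mathbf E\langle\Lambda(I-R)\Lambda,\,I-R'\rangle\le Cbn\,\mathbf E\|R-R\T\|,
\]
because $I-R$ and $I-R'$ have positive semidefinite symmetric parts. It suffices to show that $\mathbf E\|R-R\T\|\approx0$. Here $\approx$ means that the absolute difference, averaged over $\Omega$, tends to zero uniformly in $t,\mathcal U,\mathcal V,\Lambda$. We can then let $n\to\infty$, $b\to\infty$ and $\varepsilon\to0$, in this order.

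Let $\Sigma^{ij}$ be the matrix with entries $\Phi_k(U^i)\T\Phi_l(U^j)$. For bounded $\phi=\phi(U^1,U^2)$, integration by parts gives
\begin{equation}\label{e:ibp}
\mathbf E[\phi\,W_{kl}(U^1)]=\sum_{l'}\Omega_{kl'}\,\mathbf E\big[\phi\,(I+\Sigma^{12}-2\Sigma^{13})_{ll'}\big].
\end{equation}
The function $n^{-1}\log\mathcal Z$ is convex in $\Omega_{kl}$. Its first derivative is the Gibbs mean of $W_{kl}$, whose expectation is bounded for bounded $\Omega$, by \eqref{e:ibp}. Its second derivative is $n$ times the Gibbs variance. Integrating in $\Omega_{kl}$, the expected Gibbs variance is $O(1/n)$ on average. Moreover, $n^{-1}\log\mathcal Z$ has variance $O(1/n)$ by the Gaussian Poincar\'e inequality. Bounding the derivative by difference quotients of step $n^{-1/4}$ shows that the Gibbs mean has $L^1$ fluctuation $O(n^{-1/4})$ on average. Thus $\mathbf E|W_{kl}-\mathbf EW_{kl}|\approx0$. Compare \eqref{e:ibp} with the case $\phi=1$, and use $\|\Omega^{-1}\|\le2$. This gives the Ghirlanda--Guerra identity
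\begin{equation}\label{e:gg}
2\,\mathbf E[\phi\,\Sigma^{13}]\approx\mathbf E[\phi\,\Sigma^{12}]+\mathbf E\phi\;\mathbf E\Sigma^{12}.
\end{equation}

Let $a_{ij}=-a_{ji}$ be a fixed entry of $(U^i)\T U^j-(U^j)\T U^i$. Both $a_{ij}$ and $a_{ij}^2$ are linear in $\Sigma^{ij}$, and $\mathbf Ea_{12}=0$. With $m_k=\mathbf Ea_{12}^k$, \eqref{e:gg} yields
\[
2\mathbf Ea_{12}a_{13}\approx m_2,\qquad 2\mathbf Ea_{12}^3a_{13}\approx m_4,\qquad 2\mathbf Ea_{12}^2a_{13}^2\approx m_4+m_2^2 .
\]
By exchangeability, $\mathbf E(a_{12}+a_{23}+a_{31})^2=3m_2-6\mathbf Ea_{12}a_{13}\approx0$. Consequently
\[
m_4=\mathbf Ea_{23}^4\approx\mathbf E(a_{13}-a_{12})^4\approx2m_4-4m_4+3(m_4+m_2^2).
\]
Hence $m_2\approx0$, as required.
\end{proof}

\subsection{Proofs of Theorems \ref{t:main} and \ref{t:exact}}

We show that, for every $\eta>0$ and all $\mu\le\mu_0(\bar r,c,\eta)$,
\begin{equation}\label{e:upper}
G_r\le r\max_{[0,1]^2}\{\gamma(x,y)+\eta\mu n(x+y)\}+o_P(n).
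\end{equation}
Since $\Gamma\ge2n\mu$ and $\beta\ge1-3\mu$, Theorem~\ref{t:main} follows from \eqref{e:upper} and Proposition~\ref{p:lower}(b). Under the conditions of Theorem~\ref{t:exact}, take $\eta=\delta/2$. By \eqref{e:chord}, the maximum in \eqref{e:upper} is then at $(0,0)$ for large $n$, and Proposition~\ref{p:lower}(a) gives the matching lower bound.

\emph{Step 1: decomposition.} Suppose that $\rank L\le r$ and $\cR(L)\le Kn\log n$. Apply Lemma~\ref{l:layers}(a) with $q=\lfloor n^{0.9}\rfloor$. This splits $L$ into a corner $\cI\times\cJ$, two strips $\cI\times\cJ^c$ and $\cI^c\times\cJ$, and a bulk $L'$ on $\cI^c\times\cJ^c$. The bulk has $\|L'\|_\infty\le n^{-0.39}$ and $\|L'\|_F^2\le Kn\log n$. By \eqref{e:taylor}, its gain is
\[
\langle\Psi,L'\rangle-\tfrac\beta2\|L'\|_F^2+o(n).
\]
Consider the contribution of each block to $\cG+\cR/4$. For the bulk it is at most $r\|\Psi\|^2+o(n)\le C\mu n$. For the corner it is $o(n)$, by Lemma~\ref{l:crude}. For each strip it is at most $C\mu n$, by Lemmas \ref{l:reg}(a) and \ref{l:ulln}. Larger values of $\cR(L)$ are covered by Lemma~\ref{l:crude}. Hence, w.h.p.,
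\begin{equation}\label{e:apriori}
\cG(L)\le-\tfrac14\cR(L)+C\mu n\qquad\text{for all $L$ of rank at most $r$.}
\end{equation}
In particular, $\cG(L)\ge0$ implies $\|L'\|_F\le C\sqrt n$.

\emph{Step 2: reduction to regressions.} We claim that, for fixed $\theta\in(0,1/2)$,
\begin{equation}\label{e:reduce}
G_r\le\mathcal B+o_P(n),\qquad \mathcal B=\sup_{A,B}\ \inf_{\Theta\in\mathcal S_\theta}\{pF(A,\Theta)+nF(B,I-\Theta)\}.
\end{equation}
Let $\cG(L)\ge0$. Choose $V$ with $r$ orthonormal columns whose span contains the row space of $L_{\cdot,\cJ^c}$. Choose $U$ likewise for the column space of $L_{\cI^c,\cdot}$. After rotations, $L'=U\Lambda V\T$ with $\Lambda$ diagonal and nonnegative. The gains on the strips are at most
\[
\phi(V)=\sup_A\cG_{\cI\times\cJ^c}(AV\T),\qquad \phi'(U)=\sup_B\cG_{\cI^c\times\cJ}(UB\T),
\]
which lie in $[0,np]$. Round these two values down to integers $k,k'$, and round the diagonal of $\Lambda$ up to positive multiples of $1/n$. This changes our bound on the gain by $O(1)$. There are at most $\exp(Cn^{0.9}\log n)$ choices of $(\cI,\cJ,k,k',\Lambda)$.

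Fix one choice and condition on the noise in the strips. Put $\mathcal V=\{\phi\ge k\}$ and $\mathcal U=\{\phi'\ge k'\}$. Let $\mathcal L$ consist of the matrices $U\Lambda V\T$ with $U\in\mathcal U$, $V\in\mathcal V$ and entries at most $2n^{-0.39}$ in absolute value. We may assume that $\mathcal L$ is nonempty. It is independent of the bulk of $\Psi$. The function $\sup_{\mathcal L}\langle\Psi,\cdot\rangle$ is convex and $C\sqrt n$-Lipschitz in independent bounded variables. By Talagrand's concentration inequality, it exceeds its conditional mean by $n^{0.98}$ with probability at most $C\exp(-n^{0.96}/C)$. We may thus replace it by that mean, simultaneously for all choices.

Next replace $\Psi$ by $\tau\mathbf G$, using Lindeberg's method as in \citet{chatterjee}. Take an $n^{-1}$-net of $\mathcal L$, of size at most $e^{Cn\log n}$, and the soft maximum over this net at inverse temperature $\log^2n$. The approximation error is $O(n/\log n)$. The third derivative in each entry is at most $Cn^{-1.17}\log^4n$, so exchanging all $np$ entries changes the mean by $o(n)$.

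By Lemma~\ref{l:chevet}, $\cG(L)$ is now at most $o(n)$ plus the expectation over $\mathbf g,\mathbf h$ of
\begin{equation}\label{e:aux}
\sup_{U,V}\big\{\phi(V)+\tau\langle\mathbf g,V\Lambda\rangle+\phi'(U)+\tau\langle\mathbf h,U\Lambda\rangle-\tfrac\beta2\tr\Lambda^2\big\}.
\end{equation}
Let $v_j$ and $u_i$ be the rows of $V\Lambda$ and $U\Lambda$. Since $\Lambda$ is invertible, the strips can be written as $(a_i\T v_j)$ and $(b_j\T u_i)$. For every $\Theta$,
\[
\tr\Lambda^2=\sum_jv_j\T\Theta v_j+\sum_iu_i\T(I-\Theta)u_i .
\]
For given $A,B$, we may therefore choose $\Theta$ and then maximize over each $v_j$ and $u_i$ separately. Since $f\ge0$, we may also restore the indices in $\cI$ and $\cJ$. Hence \eqref{e:aux} is at most $\mathcal B$ plus the column and row suprema in Lemma~\ref{l:ulln}. These do not depend on $(\cI,\cJ,k,k',\Lambda)$, and their expectations over $\mathbf g,\mathbf h$ are $o_P(n)$. This proves \eqref{e:reduce}.

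\emph{Step 3: choice of $\Theta$.} Fix $A,B$ and write $\Theta'=I-\Theta$. On $\mathcal S_0=\{0\preceq\Theta\preceq I\}$, define
\[
\Xi(\Theta)=n\,\Theta^{1/2}(\Theta+A\T A)\Theta^{1/2}-p\,\Theta'^{1/2}(\Theta'+B\T B)\Theta'^{1/2}.
\]
Apply Brouwer's theorem to the projection of $\Theta-\Xi(\Theta)$ onto $\mathcal S_0$. It gives a $\Theta$ with $\langle\Xi(\Theta),\tilde\Theta-\Theta\rangle\ge0$ for all $\tilde\Theta\in\mathcal S_0$. If $\Theta z=0$ for a unit vector $z$, this fails for $\tilde\Theta=\Theta+zz\T$. If $\Theta z=z$, it fails for $\tilde\Theta=\Theta-zz\T$. So $\Theta$ is an interior point, and $\Xi(\Theta)=0$.

Let $P,x_s,x$ be as in Lemma~\ref{l:reg} for $(A,\Theta)$, and let $P',y_s,y$ be the same quantities for $(B,\Theta')$. Arrange both lists in increasing order. The equation $\Xi(\Theta)=0$ says that
\[
p\,\Theta'^{1/2}P\Theta'^{1/2}=n\,\Theta^{1/2}P'\Theta^{1/2}=:W .
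\]
The matrices $N=\Theta^{1/2}P\Theta^{1/2}$ and $N'=\Theta'^{1/2}P'\Theta'^{1/2}$ have eigenvalues $1-x_s$ and $1-y_s$. With $J=\Theta^{1/2}\Theta'^{-1/2}$, we have $pN=JWJ$ and $nN'=J^{-1}WJ^{-1}$, so $npNN'$ is similar to $W^2$. Thus $\tr W$ is $\sqrt{np}$ times the nuclear norm of $N^{1/2}N'^{1/2}$. By von Neumann's trace inequality,
\begin{equation}\label{e:trace}
p\tr P+n\tr P'=p\tr N+n\tr N'+2\tr W\le\sum_s\Big(\sqrt{p(1-x_s)}+\sqrt{n(1-y_s)}\Big)^2 .
\end{equation}

If $x+y\le1/2$, then $\Theta^{-1}\preceq2P$ and $\Theta'^{-1}\preceq2P'$. By \eqref{e:trace}, $\Theta\in\mathcal S_\theta$ for all $\theta\le1/C$, and we use $\Theta$ in \eqref{e:reduce}.

If $x+y>1/2$, we use $(1-2\theta)\Theta+\theta I\in\mathcal S_\theta$ instead. This multiplies $\tr P$, and each eigenvalue $x_s/(1-x_s)$ of $\Theta^{-1}A\T A$, by at most $(1-2\theta)^{-1}$. For $x_s>0$,
\[
m(z,x_s)=\sup_t\Big\{\Delta(z,t)-\frac{1-x_s}{2x_s}\,t^2\Big\},\qquad \Delta(z,t)\le\rho(z).
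\]
So $M(x_s)$ increases by at most $2\theta\mu$. The same holds for $P'$ and $y_s$.

In both cases, Lemma~\ref{l:reg}(b) and \eqref{e:trace} bound the infimum in \eqref{e:reduce} by
\[
\sum_{s=1}^r\gamma(x_s,y_s)+(C\theta+C_\theta\mu^{1/18})\,\mu n\,(x+y).
\]
Choosing first $\theta$ and then $\mu_0$ small proves \eqref{e:upper}.\qed

\subsection{Proof of Theorem \ref{t:select}}

Constants $C$ may now depend on $C_0$. By scale equivariance, we may assume that $\sigma_\alpha=\sqrt\alpha$, so that $e_{ij}=Z_{ij}$. Write $D=L-L_0$ and
\[
\widetilde G_r=\sup_{\rank L\le r}\cG(L-L_0).
\]
Since $\rank D\le2\bar r$, the bound \eqref{e:apriori} applies to $D$. Steps 1 and 2 are needed only when $r_0\ge1$.

\emph{Step 1: ranks below $r_0$.} Suppose that $\cG(D)\ge-Kn$. By \eqref{e:apriori} and Lemma~\ref{l:layers}(a), after deleting $o(n)$ rows and columns we have $\|D\|_F=O(\sqrt n)$. By Assumption~\ref{a:signal}, the $r_0$th singular value of the remaining part of $L_0$ is still of larger order than $\sqrt n$. Hence $\rank L\ge r_0$. Thus $\widetilde G_r/n\to-\infty$ in probability for $r<r_0$.

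\emph{Step 2: ranks above $r_0$.} We claim that
\begin{equation}\label{e:excess}
\widetilde G_{r_0+k}-\widetilde G_{r_0}\le G_k+C\mu^{3/2}n+o_P(n).
\end{equation}
Let $\rank L\le r_0+k$ and $\cG(D)\ge0$. By \eqref{e:apriori}, $\cR(D)\le C\mu n$. So at most $C\mu n$ rows contain an entry with $|D_{ij}|>1$. Set these rows of $U_0$ to zero, and multiply the result on the right by the inverse of its Gram matrix. For small $\mu$, this gives $\tilde U$ with $\tilde U\T U_0=I$, $\|\tilde U-U_0\|\le C\sqrt\mu$ and rows of norm at most $C/\sqrt n$. Define $\tilde V$ in the same way, and put
\[
B_1=\tilde U\T D,\qquad B_2=(I-U_0\tilde U\T)D\tilde V,\qquad T=U_0B_1+B_2V_0\T,\qquad N=D-T .
\]
Then $N=(I-U_0\tilde U\T)D(I-\tilde VV_0\T)$. The quantities $\|B_1\|_F^2$, $\|B_2\|_F^2$, $\|T\|_F^2$ and $\cR(N)$ are all at most $C\mu n$.

The Schur complement $N_*=L-L\tilde V(\tilde U\T L\tilde V)^{-1}\tilde U\T L$ has rank at most $k$. It is unchanged by multiplication by $I-U_0\tilde U\T$ on the left and $I-\tilde VV_0\T$ on the right, and each of these factors annihilates $L_0$. Therefore
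\[
N-N_*=B_2(\Lambda_0+\tilde U\T D\tilde V)^{-1}B_1(I-\tilde VV_0\T).
\]
This matrix has rank at most $r_0$ and Frobenius norm $o(\sqrt n)$. The gradient of $\cG$ at $N$ is within $C\sqrt{\cR(N)}$ of $\Psi$ in Frobenius norm, and $|\rho''|\le1$. Hence $\cG(N)\le\cG(N_*)+o(n)\le G_k+o(n)$.

Next we use the expansion
\[
\Delta(z,u+t)-\Delta(z,u)=\{\psi(z)-\psi(u)\}t-\tfrac12t^2+O\Big(\sqrt{\rho(z)\rho(u)}\,|t|+\{\rho(z)+\rho(u)\}t^2+|t|^3\Big).
\]
It follows from $|\psi(z-u)-\psi(z)+\psi(u)|\le C\sqrt{\rho(z)\rho(u)}$ and $|\psi'-1|\le C\rho$. We have $T_{ij}^2\le C(|(B_1)_{\cdot j}|^2+|(B_2)_{i\cdot}|^2)/n$, and w.h.p.\ all row and column averages of $\rho(Z_{ij})$ are at most $2\mu$. So $\|T\|_\infty\le C\sqrt\mu$ and $\sum\rho(Z_{ij})T_{ij}^2\le C\mu^2n$. With $(z,u,t)=(Z_{ij},N_{ij},T_{ij})$, the remainders therefore sum to at most $C\mu^{3/2}n$.

Let $\tilde T=\tilde UB_1+B_2\tilde V\T$. Then $\langle N,\tilde T\rangle=0$, $\|T-\tilde T\|_F\le C\mu\sqrt n$ and $\|\tilde T\|_\infty\le C\sqrt\mu$. On the support of $\tilde T$ we have $|N_{ij}|\le2$, and hence $|\psi(N_{ij})-N_{ij}|\le C\rho(N_{ij})$. It follows that $|\sum\psi(N_{ij})T_{ij}|\le C\mu^{3/2}n$.

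Let $\Psi_0$ be the orthogonal projection of $\Psi$ onto the space of matrices $U_0B+B'V_0\T$. We have shown that
\[
\cG(D)\le\cG(N)+\langle\Psi,T\rangle-\tfrac12\|T\|_F^2+C\mu^{3/2}n\le G_k+\tfrac12\|\Psi_0\|_F^2+C\mu^{3/2}n+o(n).
\]
Write $\Psi_0=U_0B+B'V_0\T$ with $\|B\|_F,\|B'\|_F=O_P(\sqrt n)$. The matrix $(U_0+B'\Lambda_0^{-1})(\Lambda_0V_0\T+B)$ has rank at most $r_0$ and is within $o_P(\sqrt n)$ of $L_0+\Psi_0$. Since $\Delta(z,t)\ge\psi(z)t-t^2/2$, we get $\widetilde G_{r_0}\ge\frac12\|\Psi_0\|_F^2-o_P(n)$. This proves \eqref{e:excess}.

\emph{Step 3: the estimated scale.} Apply Hoeffding's inequality to the equivalence classes of matrices and a polynomially fine net of scales. Uniformly in $L$ of rank at most $\bar r$ and in $\sigma$ in a compact interval $[\sigma_1,\sigma_2]$,
\[
H(L,\sigma)=\frac1{np}\sum_{i,j}Q(D_{ij},\sigma)+O_P\big(\sqrt{\log n/n}\big).
\]
As the errors have no atoms, $\sup_t\E\exp\{-\alpha(e_{11}-t)^2/2\sigma_1^2\}\to0$ as $\sigma_1\to0$. The exponentials in \eqref{e:H} increase with $\sigma$. So, for small $\sigma_1$, w.h.p.\ $H>0$ for all $\sigma\le\sigma_1$. Also $\min Q<0$, while $H\ge-w_\alpha\sigma_2^{-\alpha}$ for $\sigma\ge\sigma_2$.

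The continuous function $\min_tQ(t,\sigma)$ has the unique minimizer $\sigma_\alpha$. By \eqref{e:zeta} it equals $Q(0,\sigma)$ near $\sigma_\alpha$, where it grows quadratically. Put $h_0=\min_\sigma H(L_0,\sigma)$. We conclude that, for each fixed $K$, w.h.p.
\begin{equation}\label{e:scale}
H(L,\sigma)\le h_0+K/n\quad\text{implies}\quad|\sigma-\sigma_\alpha|\le n^{-1/5}.
\end{equation}

Let $s=\sigma_\alpha/\sigma$ and $\cG_s(D)=\sum\Delta(sZ_{ij},sD_{ij})$, so that
\[
np\{H(L_0,\sigma)-H(L,\sigma)\}=w_\alpha\sigma^{-\alpha}\cG_s(D).
\]
The function $z\psi(z)$ is even and bounded, with bounded derivatives. For $s\in[1/2,2]$, the summands of $\partial_s\cG_s(D)$ are therefore $O(\sqrt{\rho(D_{ij})})$ and have means $O(\rho(D_{ij}))$. The proof of Lemma~\ref{l:crude}, with a net in $s$, gives $|\partial_s\cG_s(D)|\le C\cR(D)+Kn\log n$ uniformly. By \eqref{e:apriori}, in the range \eqref{e:scale},
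\[
\cG_s(D)=(1+o(1))\,\cG(D)+o(n).
\]

For $r\ge r_0$ we have $0\le\widetilde G_r\le Cn$. Evaluate the last identity at near-minimizers of $H$, and also at the scale that attains $h_0$. This gives
\[
np\,(h_0-H^{(r)})=w_\alpha\sigma_\alpha^{-\alpha}\,\widetilde G_r+o_P(n),\qquad \hat\sigma_r\xrightarrow{P}\sigma_\alpha .
\]
For $r<r_0$, the same argument and Step 1 give $n(H^{(r)}-h_0)\to\infty$ in probability. Since $\cP=O(n)$, these ranks are not selected.

\emph{Step 4: conclusion.} Among the ranks $r\ge r_0$, minimizing \eqref{e:crit} amounts to maximizing $\widetilde G_r-r\cP+o_P(n)$. Part (a) follows from \eqref{e:excess}, Theorem~\ref{t:main} and $\Gamma\ge2n\mu$. If $L_0=0$, then $\widetilde G_r=G_r$, and part (b) follows from Theorem~\ref{t:main} with $\eta/(3\bar r)$ in place of $\eta$. The last assertion follows in the same way from Theorem~\ref{t:exact}.\qed

\end{document}
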